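# Linear Convergence of an Augmented Lagrangian Evolution Strategy at Flat Optima via Vanishing Penalty Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The existing analysis of evolution strategies with an adaptive augmented Lagrangian assumes that the Lagrangian is positive homogeneous of degree 2. We ask what the same updates do at a flatter optimum. We consider linearly independent active linear constraints, and convex functions whose Hessian eigenvalues are all of order $\|x-x_{\rm opt}\|^{p-2}$, with $p>2$.

If the constraints leave at least two free dimensions, we show that no step-size rule gives linear convergence while the penalty factors stay bounded away from zero. We then prove that the penalty update of Arnold and Porter does give global linear convergence. This holds for a biased xNES step-size rule, large damping factors, and a range of non-default penalty thresholds.

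If, moreover, the Lagrangian is positive homogeneous of degree $p$ and two dimensions are free, we construct a Markov chain and prove its stability. The solution, the Lagrange factors and the penalty factors then converge at rates in the ratio $1:(p-1):(p-2)$. The rate is asymptotically explicit, and asymptotically the best that this penalty update allows.

**Keywords:** augmented Lagrangian, constrained optimization, degenerate optimum, evolution strategies, Markov chain

## 1. INTRODUCTION

An evolution strategy (ES) can handle constraints by ranking its candidate solutions on an augmented Lagrangian whose parameters are adapted during the run. Arnold and Porter [2] designed such an adaptation for one constraint. Atamna, Auger and Hansen [4] extended it to a $(\mu/\mu_w,\lambda)$-ES with several constraints, and exhibited a Markov chain whose stability would imply linear behavior. Stability and the sign of the rate were examined by simulation.

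Their construction requires the centered augmented Lagrangian to be positive homogeneous of degree 2. Without constraints the degree is irrelevant, since an ES cannot distinguish $\|x\|^4$ from $\|x\|^2$. With constraints, a quadratic penalty is added to the objective function, and the two terms may scale differently. *Is the degree 2 needed for linear convergence?*

We answer this question for convex functions that are flat of order $p>2$ in every direction at the optimum, with $m$ linearly independent active linear constraints in dimension $n$.

* If $m\le n-2$, penalty factors bounded away from zero rule out linear convergence, whatever the step-size rule. A rule that reduces the penalty factors by at most a factor $e^{-\varepsilon}$ per iteration limits the convergence rate to $\varepsilon/(p-2)$ (Theorem 2).
* With the updates of [4], a biased xNES step-size rule and suitable non-default parameters, the algorithm converges linearly from every initial state. The rate is at least $(1-\delta)\varepsilon/(p-2)$, where $\delta\to0$ as the penalty damping grows (Theorem 3). The updates do not involve $p$, although our parameter thresholds do.
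* If in addition $m\le n-2$ and the Lagrangian is positive homogeneous of degree $p$, a normalized state is a positive Harris-recurrent Markov chain, and all rates exist as almost sure limits (Theorems 1 and 4).

Sections 2 and 3 review earlier work. Sections 4 and 5 define the problem and the algorithm. The results are stated in Section 6, discussed in Section 7, and proved in the appendix.

### Notations

The Euclidean norm is $\|\cdot\|$, and $\|Y\|_k=(E|Y|^k)^{1/k}$ for a real random variable $Y$. For a vector $\omega$ of positive numbers, $\omega^{\max}$ and $\omega^{\min}$ are its extreme entries, $\Omega={\rm diag}(\omega)$, and $\|v\|_\Omega^2=v^T\Omega v$. The order statistics of $\lambda$ independent standard normal variables are $\mathcal N_{1:\lambda}\le\dots\le\mathcal N_{\lambda:\lambda}$. We write $u\asymp v$ when $cv\le u\le Cv$ for positive constants $c,C$.

## 2. AUGMENTED LAGRANGIAN METHODS

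Given Lagrange factors $\gamma^i$ and penalty factors $\omega^i>0$, the augmented Lagrangian analyzed in [4] for active constraints is

$$h(x,\gamma,\omega)=f(x)+\sum_{i=1}^m\Big(\gamma^ig_i(x)+\frac{\omega^i}{2}g_i(x)^2\Big).\tag{1}$$

Classical methods keep the penalty factors constant or increase them. The rule of [2] can also decrease them, in order to limit ill-conditioning. Its invariance under rescaling of $f$ and of the constraints is studied in [5], and its parameters are tuned experimentally in [9].

In deterministic optimization, non-quadratic growth has been addressed by changing the exponent of the penalty, with an inner solver for the subproblems [16, 18]. Here the penalty stays quadratic, and one ES iteration is made per update of $\gamma$. An analogous benefit of adaptation is known for Adam on degenerate polynomials without constraints [7].

## 3. MARKOV CHAIN ANALYSIS AND LINEAR CONVERGENCE

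A sequence $X_t$ converges linearly at rate ${\rm CR}>0$ if $\frac1t\ln\|X_t-x_{\rm opt}\|\to-{\rm CR}$ almost surely (a.s.). The Markov chain approach [6] obtains this limit in two steps. Invariance turns a normalized state into a homogeneous Markov chain, and positive Harris recurrence of that chain gives a law of large numbers. The sign of CR requires a separate argument.

Without constraints, stability is proved for ESs with recombination in [21]. Gissler [11] proves that CR is positive on convex quadratic functions, for a small learning rate and a large damping factor, and deduces local convergence at nondegenerate minima. Potential functions give linear convergence of the (1+1)-ES on wide classes of functions [1]. The slowdown of isotropic mutations under ill-conditioning is quantified in [14].

For the augmented Lagrangian ES, the analyses we know of [3, 4, 5] assume stability and do not cover flat optima.

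## 4. OPTIMIZATION PROBLEM

We minimize $f:\mathbb R^n\to\mathbb R$ subject to $g_i(x)=b_i^T(x-x_{\rm opt})\le0$ for $i=1,\dots,m$. The matrix $B$ with rows $b_i^T$ has rank $m\ge1$, and $\nabla f(x_{\rm opt})+B^T\gamma_{\rm opt}=0$ for a vector $\gamma_{\rm opt}\ge0$. The centered Lagrangian is

$$q(x)=f(x_{\rm opt}+x)-f(x_{\rm opt})+\gamma_{\rm opt}^TBx .$$

We fix $p>2$. Each result specifies which of the following assumptions it uses.

* **(A1)** $f$ is $C^2$, and $c_f\|x\|^{p-2}I\preceq\nabla^2q(x)\preceq C_f\|x\|^{p-2}I$ for all $x$, with $c_f>0$.
* **(A2)** $m\le n-2$.
* **(A3)** $q(sx)=s^pq(x)$ for all $s>0$ and all $x$.

Under (A1), $f$ is strictly convex and $x_{\rm opt}$ is the unique solution.

*Example 1.* Assumptions (A1) and (A3) hold for $q(x)=(x^THx)^{p/2}$ with $H$ positive definite. For $p=4$ they also hold for $q(x)=\|x\|^4+\sum_i x_i^4$.

## 5. ALGORITHM

Let $2\le\mu<\lambda$, and let $w_1\ge\dots\ge w_\mu>0$ sum to 1. We put $w_i=0$ for $i>\mu$. The other parameters are $\chi>1$ and $k_1,k_2,d_\gamma,d_\omega>0$, and we set

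$$\varepsilon=\frac{\ln\chi}{d_\omega}.$$

**Algorithm 1** (from [4]). Given the state $(X_t,\sigma_t,\gamma_t,\omega_t)$, let $h_t=h(\cdot,\gamma_t,\omega_t)$.

1. Sample independent standard normal vectors $U^1,\dots,U^\lambda$. Sort them into $U^{(1)},\dots,U^{(\lambda)}$ by increasing $h_t(X_t+\sigma_tU^i)$.
2. Set $X_{t+1}=X_t+\sigma_tZ$, where $Z=\sum_iw_iU^{(i)}$.
3. Set $\sigma_{t+1}=\rho\,\sigma_t$, where $\rho>0$ is a function of the sorted vectors.
4. Set $\gamma^i_{t+1}=\gamma^i_t+\omega_t^ig_i(X_{t+1})/d_\gamma$.
5. Set $\omega^i_{t+1}=e^{\varepsilon/4}\omega^i_t$ if
$$\omega_t^ig_i(X_{t+1})^2<\frac{k_1}{n}|h_t(X_{t+1})-h_t(X_t)|\quad\text{or}\quad k_2|g_i(X_{t+1})-g_i(X_t)|<|g_i(X_t)| .$$
Otherwise set $\omega^i_{t+1}=e^{-\varepsilon}\omega^i_t$.

We call the inequalities in Line 5 the first and the second test.

### 5.1 Invariance

The centered state is $(X_t-x_{\rm opt},\sigma_t,\gamma_t-\gamma_{\rm opt},\omega_t)$. The next proposition combines the invariances studied in [4, 5].

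**Proposition 1.** *Let $s>0$. For the same samples, the map*

$$(x,\sigma,\gamma,\omega)\mapsto(sx,\ s\sigma,\ s^{p-1}\gamma,\ s^{p-2}\omega)\tag{2}$$

*sends the centered states of a run with centered Lagrangian $q$ to those of a run with centered Lagrangian $s^pq(\cdot/s)$.*

### 5.2 Step-Size Adaptation Mechanism

In Theorems 3 and 4, Line 3 uses

$$\rho=\exp\Big(\frac{S-\tau}{d_\sigma}\Big),\qquad S=\sum_iw_i\|U^{(i)}\|^2.\tag{3}$$

For $\tau=n$ this is the xNES rule [12, 21]. We take $\tau$ slightly below

$$\tau_{\rm lin}=n-1+\sum_iw_iE\,\mathcal N_{i:\lambda}^2,$$

which is the mean of $S$ when the samples are ranked on a linear function.

## 6. ANALYSIS

### 6.1 Homogeneous Markov Chain

**Theorem 1.** *Under (A3), $\Phi_t=(Y_t,\Gamma_t,W_t)$ is a homogeneous Markov chain, where*

$$Y_t=\frac{X_t-x_{\rm opt}}{\sigma_t},\qquad\Gamma_t=\frac{\gamma_t-\gamma_{\rm opt}}{\sigma_t^{p-1}},\qquad W_t=\frac{\omega_t}{\sigma_t^{p-2}}.$$

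Setting $p=2$ in these formulas gives the chain of [4]. The ratios of the penalty factors move on a lattice. We therefore consider $\Phi_t$ on the set $\mathsf X$ of all $(Y,\Gamma,W)$ such that $\ln(W^i/W^1)\in\ln(\omega_0^i/\omega_0^1)+\frac{5\varepsilon}4\mathbb Z$ for every $i$.

### 6.2 A Necessary Condition for Linear Convergence

Along the constraints, $h$ has curvature of order $\|x-x_{\rm opt}\|^{p-2}$, while the penalty contributes curvature of order $\omega^{\max}$. Conditioning therefore degrades unless the penalty factors vanish along with the distance to the optimum.

**Theorem 2.** *Assume (A1) and (A2). Let $X_t$ follow Lines 1 and 2, with $\sigma_t>0$, $\gamma_t$ and $\omega_t>0$ chosen by arbitrary rules depending on the past. Then a.s.*

$$\liminf_{t\to\infty}\frac1t\ln\|X_t-x_{\rm opt}\|\ \ge\ \frac1{p-2}\min\Big\{0,\ \liminf_{t\to\infty}\frac1t\ln\omega_t^{\max}\Big\}.$$

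*In particular, linear convergence is impossible if $\omega_t^{\max}$ is bounded away from zero. With Line 5, no rate can exceed $\varepsilon/(p-2)$.*

### 6.3 Sufficient Conditions for Linear Convergence

**Theorem 3.** *Assume (A1), and consider Algorithm 1 with the rule (3). Fix $\lambda$, the weights, $\chi>1$ and any $d_\gamma>0$. There is $a_0\in(0,\tau_{\rm lin})$ with the following property. Choose, in this order, $\tau\in(\tau_{\rm lin}-a_0,\tau_{\rm lin})$, a large enough $d_\sigma$, any $\delta\in(0,1)$, a large enough $d_\omega$, and any thresholds with*

$$k_2,\ 1/k_1\in\big[d_\omega^{1/8},\,d_\omega^{1/4}\big].\tag{4}$$

*Then, from every initial state, the sequence*

$$e^{(1-\delta)\varepsilon t}\Big(\|X_t-x_{\rm opt}\|^{p-2}+\sigma_t^{p-2}+\|\gamma_t-\gamma_{\rm opt}\|^{\frac{p-2}{p-1}}+\omega_t^{\max}\Big)$$

*is bounded in expectation and a.s. bounded.*

The proof has two parts. A primal-dual potential contracts whenever the penalty is small relative to the curvature of $f$, at a speed governed by the smallest penalty factor. Line 5 then raises the factors that would make this speed too low, and lowers the large ones. For a homogeneous Lagrangian, the same estimates give stability.

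**Theorem 4.** *Assume (A1)–(A3), and choose the parameters as in Theorem 3. Then $\Phi_t$ is positive Harris-recurrent on $\mathsf X$. There is a constant ${\rm CR}$ such that, from every initial state in $\mathsf X$, a.s.*

$$\lim\frac1t\ln\|X_t-x_{\rm opt}\|=\lim\frac1t\ln\sigma_t=-{\rm CR},$$

$$\lim\frac1t\ln\|\gamma_t-\gamma_{\rm opt}\|=-(p-1)\,{\rm CR},\qquad\lim\frac1t\ln\omega^i_t=-(p-2)\,{\rm CR}\quad(1\le i\le m).$$

*It satisfies*

$$(1-\delta)\frac{\ln\chi}{(p-2)\,d_\omega}\ \le\ {\rm CR}\ \le\ \frac{\ln\chi}{(p-2)\,d_\omega}.\tag{5}$$

## 7. DISCUSSION

The degree 2 is not needed for linear convergence. On the problems of Theorem 4, the ability of Line 5 to decrease the penalty is what makes linear convergence possible, and it also sets the speed. Up to the factor $1-\delta$, the rate (5) depends only on $p$, $\chi$ and $d_\omega$. The dimension, the constraints and $d_\gamma$ enter through the admissible parameters.

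The penalty factors do not become stationary, as they do in the quadratic simulations of [4]. Instead $\ln\omega^i_t/\ln\sigma_t\to p-2$, so a single run reveals the degree of the problem.

Theorems 3 and 4 have several limits:

* Their parameter thresholds are not explicit.
* They cover neither cumulative step-size adaptation nor the defaults $k_1=3$, $k_2=5$. Theorem 2 does apply to both.
* They require the same order of flatness in all directions, and make no claim for $p\le2$.

## APPENDIX

## A. PROOFS

We use centered coordinates, so $x_{\rm opt}=0$ and $\gamma$ stands for $\gamma-\gamma_{\rm opt}$. We consider one iteration from a state $(x,\sigma,\gamma,\omega)$, and primes denote values after it. Up to an additive constant, the fitness is

$$h(z)=\mathcal L(z)+\tfrac12\|Bz\|_\Omega^2,\qquad\mathcal L(z)=q(z)+\gamma^TBz .$$

### A.1 Proofs of Proposition 1 and Theorem 1

After the transformation, the fitness at $sz$ is $s^ph(z)$, so the ranking is unchanged. The increment $\omega^ig_i/d_\gamma$ is multiplied by $s^{p-1}$. Both sides of the first test are multiplied by $s^p$, and both sides of the second by $s$. This proves Proposition 1.

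Under (A3), $s^pq(\cdot/s)=q$. Take $s=1/\sigma_t$, and let $(\tilde Y,\rho,\tilde\Gamma,\tilde W)$ be the result of one iteration from $(Y_t,1,\Gamma_t,W_t)$. Then $\Phi_{t+1}=(\tilde Y/\rho,\tilde\Gamma/\rho^{p-1},\tilde W/\rho^{p-2})$, which is a fixed function of $\Phi_t$ and the new samples. ∎

### A.2 Preliminaries

From now on (A1) holds. Unless stated otherwise, constants $c,C$ depend only on $n,p,c_f,C_f,B,\lambda$, the weights and $d_\gamma$. They never depend on the state. Since $s^pq(\cdot/s)$ satisfies (A1) with the same constants, we may rescale any state by (2).

Integrating (A1) along a segment gives

$$q(x+z)-q(x)-\nabla q(x)^Tz\asymp(\|x\|+\|z\|)^{p-2}\|z\|^2,\tag{6}$$

$$\|\nabla q(x+z)-\nabla q(x)\|\asymp(\|x\|+\|z\|)^{p-2}\|z\|.\tag{7}$$

Summing over permutations gives, for any ranking rule and any measurable $F\ge0$,

$$E\,F(U^{(1)},\dots,U^{(\lambda)})\le\lambda!\;E\,F(U^1,\dots,U^\lambda).\tag{8}$$

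In particular, the density of $Z$ is at most $\lambda!$ times a fixed Gaussian density. Define

$$y=B^T\Omega Bx,\qquad G=\nabla h(x)=\nabla\mathcal L(x)+y,\qquad\kappa=(\|x\|+\sigma)^{p-2},\qquad\ell=\kappa+\omega^{\max},$$

$$N=\sigma\|G\|+\ell\sigma^2,\qquad\psi(u)=\frac{h(x+\sigma u)-h(x)}N,\qquad\xi=\Big(1+\sum_i\|U^i\|\Big)^p .$$

Then $\|y\|\asymp\|\Omega Bx\|$ and $|\psi(Z)|\le C\xi$, and $\xi$ has moments of all orders.

**Lemma 1.** *The following hold uniformly over all states.*

*(a) $ES\le\tau_{\rm lin}$. For every $\theta>0$ there is $b>0$ such that $\kappa\sigma^2\ge\theta N$ implies $ES\le\tau_{\rm lin}-b$.*

*(b) As $\ell\sigma^2/N\to0$, $ES\to\tau_{\rm lin}$ and $E\psi(Z)\to\sum_iw_iE\mathcal N_{i:\lambda}<0$.*

*(c) $\Pr(|\psi(Z)|\le\nu)\to0$ as $\nu\to0$.*

*Proof.* Write $\psi(u)=v^Tu+\frac12u^TAu+\beta Q(u)$, with $v=\sigma G/N$, $A=\sigma^2B^T\Omega B/N$ and $\beta=\kappa\sigma^2/N$. Then $\|v\|+\|A\|+\beta\asymp1$. The function $Q$ and its gradient vanish at 0. The eigenvalues of $\nabla^2Q(u)$ are of order $\|\bar x+\bar\sigma u\|^{p-2}$, where $(\bar x,\bar\sigma)=(x,\sigma)/(\|x\|+\sigma)$.

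Every sequence of states therefore has a subsequence along which $v,A,\beta,\bar x,\bar\sigma$ converge and $Q$ converges locally uniformly. The limit of $Q$ is strictly convex, because the limiting Hessian bound vanishes at one point at most. By (6) it grows at least quadratically.

The limit of $\psi$ is thus strictly convex with bounded sublevel sets if $\beta>0$, and a nonconstant polynomial if $\beta=0$. In both cases its level sets are null. Along the subsequence, the ranking therefore a.s. eventually equals the ranking on the limit. Dominated convergence gives (b), where the limit is negative because the weights are nonincreasing and not all equal. For the limit function, (8) gives $\Pr(\psi(Z)=0)=0$, and (c) follows.

For (a), it now suffices to prove $ES\le\tau_{\rm lin}$ for every convex function with null level sets, with strict inequality if its sublevel sets are bounded. Let $U$ be standard normal, and let $\mathcal K_s$ be the sublevel set with $\Pr(U\in\mathcal K_s)=s$. A sample at quantile $s$ has expected weight $\sum_iw_i\binom{\lambda-1}{i-1}s^{i-1}(1-s)^{\lambda-i}$. This equals $\frac1\lambda\int_s^1\varpi$, where

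$$\varpi(s)=\lambda(\lambda-1)\sum_{i<\lambda}(w_i-w_{i+1})\tbinom{\lambda-2}{i-1}s^{i-1}(1-s)^{\lambda-1-i}>0\quad\text{on }(0,1).$$

Hence

$$ES-n=\int_0^1\varpi(s)I(s)\,ds,\qquad I(s)=E\big[(\|U\|^2-n)1_{\mathcal K_s}(U)\big].$$

Let $\mathsf F$ and $\phi$ be the standard normal distribution function and density, and put $t=\mathsf F^{-1}(s)$. For a half-space, $I(s)=-t\phi(t)$. We show that this is an upper bound.

Let $s<1/2$. Ehrhard's inequality [10] states that $\mathsf F^{-1}$ of the Gaussian measure is concave under convex combinations of convex sets. So $\varphi(z)=\mathsf F^{-1}(\Pr(z+U\in\mathcal K_s))$ is concave. Taking the Laplacian of $\mathsf F\circ\varphi$ at 0 gives

$$I(s)=\phi(t)\big(\Delta\varphi(0)-t\|\nabla\varphi(0)\|^2\big)\le-t\phi(t)\|\nabla\varphi(0)\|^2 .$$

Here $\|\nabla\varphi(0)\|=\|E[U1_{\mathcal K_s}(U)]\|/\phi(t)\le1$. Indeed, among sets of given measure, only a half-space maximizes the integral of a nonzero linear form. The inequality is therefore strict if $\mathcal K_s$ is bounded.

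Let $s>1/2$. We recall the proof of the Landau–Shepp inequality [15, 20]. By separation, $\mathcal K_s$ contains the centered ball of radius $t$. So for $\nu>0$, the set $(1+\nu)\mathcal K_s$ contains the $\nu t$-neighborhood of $\mathcal K_s$. By Gaussian isoperimetry its measure is at least $\mathsf F(t+\nu t)$. Differentiating at $\nu=0$ gives $-I(s)\ge t\phi(t)$. ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *Assume (A2) and let $\varrho>0$. There are a norm $|\cdot|$ on $\mathbb R^n$ and $\nu>0$ such that the following holds for all small enough $s>0$. In every state with $x\ne0$, $E(|x|/|x'|)^s\le C$. If moreover $\|x\|^{p-2}\le\nu\omega^{\max}$, then $E(|x|/|x'|)^s\le e^{\varrho s}$.*

*Proof.* Let $\Pi$ be the orthogonal projection on $\ker B$. Put $|x|=\max(\|\Pi x\|,\beta\|x\|)$ for a small $\beta\in(0,1)$, and $Y=\ln(|x|/|x'|)$.

Let $(z,z')$ be either $(x,x')$ or $(\Pi x,\Pi x')$. Both pairs lie in spaces of dimension at least 2, so (8) gives

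$$E\|z'\|^{-1}\le C_0/\max(\|z\|,\sigma).$$

Hence $Ee^Y\le C_0$, which gives the first claim. By $\ln(1+u)\le\sqrt u$ and the Cauchy–Schwarz inequality, we also have

$$E\ln(\|z\|/\|z'\|)\le C\sqrt{\sigma/\|z\|}.\tag{9}$$

If $\sigma\ge C_0|x|$, then $Ee^Y\le1$ and the second claim follows. Otherwise $e^{-Y}\le1+C_0\|Z\|$, so $Ee^{|Y|}\le C$ and $Ee^{sY}\le1+sEY+Cs^2$ for $s\le1/2$. It remains to show $EY\le\varrho/2$ when $\sigma<C_0|x|$.

If $|x|=\beta\|x\|$, then (9) with $z=x$ gives $EY\le C\sqrt\beta$. If $|x|=\|\Pi x\|$ and $\sigma\le\beta|x|$, then (9) with $z=\Pi x$ gives the same bound. Fix $\beta$ so that $C\sqrt\beta\le\varrho/2$.

In the remaining case, $|x|=\|\Pi x\|$ and $\beta^2\|x\|\le\sigma\le C_0\|x\|$. Hence

$$0\le q(x+\sigma U^i)\le C\|x\|^p\xi\le C\nu\beta^{-4}\omega^{\max}\sigma^2\xi .$$

Put $h_0=h-q$. The function $u\mapsto h_0(x+\sigma u)$ is quadratic, with second derivative at least $c\,\omega^{\max}\sigma^2$ in some direction. Condition on the other coordinates. The $h_0$-values of two samples then differ by less than $t\omega^{\max}\sigma^2$ with probability at most $C\sqrt t$. So the probability $\pi_\nu$ that $h$ and $h_0$ rank the samples differently tends to 0 with $\nu$, uniformly.

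The ranking by $h_0$ is independent of the vectors $\Pi U^i$. Under that ranking $\Pi Z$ is an isotropic Gaussian vector, and $\ln(\|\Pi x\|/\|\Pi x'\|)$ has nonpositive mean because $\ln\|\cdot\|$ is subharmonic. This logarithm has a bounded second moment under both rankings. Hence $EY\le C\sqrt{\pi_\nu}\le\varrho/2$ for small $\nu$. ∎

*Proof of Theorem 2.* For $t\ge1$, $X_t\neq0$ a.s. Fix a rational $\varrho>0$ and put $M_t=e^{-\varrho st}|X_t|^{-s}$. By Lemma 2,

$$E[M_{t+1}\mid\text{past}]\le M_t+\beta_t,\qquad\beta_t=C_\varrho\,e^{-\varrho st}(\omega_t^{\max})^{-s/(p-2)}.$$

By the Robbins–Siegmund theorem [19], such a nonnegative sequence a.s. has a finite limit on the event $\sum\beta_t<\infty$. This event contains $\{\liminf\frac1t\ln\omega_t^{\max}>-(p-2)\varrho\}$. On the latter event we thus have $\liminf\frac1t\ln\|X_t\|\ge-\varrho$ a.s. As $\varrho$ is arbitrary, the theorem follows. ∎

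### A.4 Estimates for One Iteration

Let $a=\tau_{\rm lin}-\tau$. Since $0\le S\le\sum\|U^i\|^2$, for large $d_\sigma$ we have $\rho\ge1/2$, the moments of $\rho$ used below are bounded, and

$$\|\rho^s\|_{16}=1+s\,\frac{ES-\tau}{d_\sigma}+O(d_\sigma^{-2})\qquad(|s|\le2p).\tag{10}$$

Let $\hat x$ be the minimizer of $\mathcal L$, so that $\nabla q(\hat x)=-B^T\gamma$. Define

$$\eta=\|x-\hat x\|,\qquad r=\|x\|+\|\hat x\|+\sigma,$$

$$J=\mathcal L(x)-\mathcal L(\hat x),\qquad D=-\mathcal L(\hat x),\qquad P=\|\hat x\|^{p-2}\sigma^2+\sigma^p .$$

Our potential adds the primal gap $J$ to the dual gap $D$, as in [13]. It also penalizes step-sizes that are too large or too small, as in [1]. By (6) and (7),

$$\|\gamma\|\asymp\|\hat x\|^{p-1},\quad D\asymp\|\hat x\|^p,\quad J\asymp(\|\hat x\|+\eta)^{p-2}\eta^2,\quad\|\nabla\mathcal L(x)\|\asymp(\|\hat x\|+\eta)^{p-2}\eta .\tag{11}$$

Moreover $c\|\hat x\|^p\le\hat x^T\nabla q(\hat x)=-\gamma^TB\hat x$, so $\|B\hat x\|\ge c\|\hat x\|$. Let $\tilde J,\tilde P$ be the values of $J,P$ at $(x',\sigma')$ with the old $\gamma$.

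**Lemma 3.** *There is $a_0>0$ such that, for $0<a<a_0$ and $d_\sigma\ge1/a_0$, some $M>0$ satisfies*

$$\|\tilde J\|_{16}+M\|\tilde P\|_{16}\le J+MP-\tfrac12\sigma^2+C\|y\|^2$$

*in all states with $r=1$ and $\omega^{\max}\le1$.*

*Proof.* Here $\ell\le2$, $P\le2\sigma^2$ and $|\tilde J-J|\le C\sigma(\eta+\sigma)\xi$. Lemma 1(a) and (10) give

$$\|\tilde P\|_{16}\le P+Ca_0\sigma^2/d_\sigma.\tag{12}$$

*Case 1: $\eta\ge K(\sigma+\|y\|)$, with $K$ large.* Then $\|\hat x\|+\eta\asymp1$. By (11), $J\asymp\eta^2$, $\|G\|\asymp\eta$, $N\asymp\sigma\eta$ and $\ell\sigma^2/N\le C/K$. Since $\tilde J-J\le N\psi(Z)-\sigma y^TZ$, Lemma 1(b) gives $E\tilde J\le J-c\sigma\eta$.

If $|Y|\le\theta\xi$ with $\theta\le1$, the binomial expansion gives $\|1+Y\|_{16}\le1+EY+C\theta^2$. Applied to $Y=\tilde J/J-1$, this yields

$$\|\tilde J\|_{16}\le J-c\sigma\eta+C\sigma^2\le J-\sigma^2$$

for large $K$. Fix such a $K$.

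*Case 2: $\eta<K(\sigma+\|y\|)$ and $\|y\|\le\sigma$.* Then $\|x\|+\sigma\asymp\|\hat x\|+\sigma\asymp1$, so $N\asymp\kappa\sigma^2\asymp P\asymp\sigma^2$. Lemma 1(a) gives $ES-\tau\le a-b$ for a constant $b>0$. For small $a_0$, (10) then gives $\|\tilde P\|_{16}\le P-c\sigma^2/d_\sigma$. Also $\|\tilde J\|_{16}\le J+C\sigma^2$. The claim follows with $M=M_0d_\sigma$, where $M_0$ is large and independent of $a_0$.

*Case 3: $\eta<K(\sigma+\|y\|)$ and $\sigma<\|y\|$.* Then $\sigma(\eta+\sigma)\le C\|y\|^2$, so $\|\tilde J\|_{16}\le J-\sigma^2+C\|y\|^2$.

In Cases 1 and 3, (12) completes the proof once $CM_0a_0\le1/2$. ∎

The next lemma shows that a step-size that is too small recovers. The difficulty is that $G$ may be small while $\gamma$ is moving fast. The function $R$ below is designed to drop in that situation. The constants in the statement, and in all later ones, may depend on $a$ and $d_\sigma$, but not on $\varepsilon,k_1,k_2$.

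**Lemma 4.** *Fix $a\in(0,a_0)$ and a large enough $d_\sigma$. There are functions of the state*

$$\Xi\asymp\frac{\|G\|+\|y\|}{\ell\sigma},\qquad T\asymp\ell\sigma^2\Xi^3,$$

*which (2) multiplies by $1$ and $s^p$ respectively, such that for all small $\varepsilon$,*

$$\|\Xi'\|_{16}\le(1-c)\Xi+C,\qquad\|T'\|_{16}\le(1-c)T+C\ell\sigma^2 .$$

*Proof.* Put $v=y/d_\gamma$. For $0<\nu\le1/6$, define

$$R(G,v)=\nu\|G\|+2\|v\|+\|G-v\|-\|G\|,\qquad\ell_\nu=\omega^{\max}+(\nu\|x\|+\sigma)^{p-2}.$$

Write $R=R(G,v)$, and set $\Xi=R/(\ell_\nu\sigma)$ and $T=R^3/(\ell_\nu^2\sigma)$. The stated orders follow from

$$\nu\|G\|+\|v\|\le R\le\nu\|G\|+3\|v\|,\qquad\nu^{p-2}\ell\le\ell_\nu\le\ell .$$

Since $2\|G\|\le\|G+v\|+\|G-v\|$, we have $R(G+v,v)\le\vartheta R$ with $\vartheta=1+\nu$. If $\|G\|\le\|v\|/10$, then $R\ge2.8\|v\|$ and $R(G+v,v)\le1.4\|v\|$, so we may take $\vartheta=1/2$.

Lines 2, 4 and 5, together with (7), give

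$$\|G'-G-v\|+\|v'-v\|\le C\varepsilon\|v\|+C\ell\sigma\xi .$$

As $R$ is 3-Lipschitz in each argument,

$$R'\le\ell_\nu\sigma F,\qquad F=(\vartheta+C\varepsilon)\Xi+C_\nu\xi .$$

The function $\omega^{\max}+(\nu\|x\|+\sigma\rho)^{p-2}$ is log-convex in $\ln\rho$. It is thus at least $\ell_\nu\rho^\beta$, for some $\beta\in[0,p-2]$ determined by the current state. Also $\nu\|x\|+\sigma'\le(\nu\|x'\|+\sigma')(1+2\nu\xi)$. With $\zeta=e^\varepsilon(1+2\nu\xi)^{p-2}$, we get $\ell_\nu'\ge\ell_\nu\rho^\beta/\zeta$. Therefore

$$\Xi'\le F\zeta\rho^{-1-\beta},\qquad T'\le\ell_\nu\sigma^2F^3\zeta^2\rho^{-1-2\beta}.\tag{13}$$

Suppose $\Xi\ge K$. Either $\vartheta=1/2$, or $\|G\|\ge R/31\ge K\nu^{p-2}\ell\sigma/31$. In the second case, Lemma 1(b) gives $ES-\tau\ge a/2$ for large $K$. By (10), $\|\rho^{-s}\|_{16}\le1-a/(4d_\sigma)$ for $1\le s\le2p$, provided $d_\sigma\ge C/a$.

In both cases, (13) bounds $\|\Xi'/\Xi\|_{16}$ and $\|T'/T\|_{16}$ by

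$$1-\frac a{4d_\sigma}+C(\nu+\varepsilon)+\frac{C_\nu}K .$$

Choose $\nu$ small, then $K$ large, and let $\varepsilon\le\nu$. The bound is then at most $1-a/(8d_\sigma)$. For $\Xi<K$, (13) gives $\|\Xi'\|_{16}\le C$ and $\|T'\|_{16}\le C\ell\sigma^2$. ∎

**Lemma 5.** *For a small constant $\theta>0$ and all small $\varepsilon$, the potential $V=J+D+MP+\theta T$ satisfies $V\asymp r^p+T$ and*

$$\|V'\|_{16}\le\max\Big\{\Big(1-c\,\frac{\omega^{\min}}\ell\Big)V,\ \ C(\omega^{\max})^{p/(p-2)}\Big\}.$$

*Proof.* The order of $V$ follows from (11). Rescale to $r=1$. First suppose $\omega^{\max}\le\omega_*$, for a small constant $\omega_*\le1$. We write $o(1)$ for quantities that tend to 0 with $\omega_*$, uniformly. Put

$$\mathcal E=\sigma^2+\eta^2+T,\qquad\mathcal B=\|B\hat x\|_\Omega^2 .$$

If $\eta\ge\sigma$, then (11) gives $\eta\le C(\|G\|+\|y\|)$, so $T\ge c\eta^3/\sigma\ge c\eta^2$. Hence $\mathcal E\le C(\sigma^2+T)$ in all cases. For small $\theta$, Lemmas 3 and 4 now give

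$$\|\tilde J\|_{16}+M\|\tilde P\|_{16}+\theta\|T'\|_{16}\le J+MP+\theta T-c\mathcal E+C\|y\|^2.\tag{14}$$

It remains to account for the update of $\gamma$. Let $\Delta\gamma=\gamma'-\gamma=\Omega Bx'/d_\gamma$ and $\Delta\hat x=\hat x'-\hat x$. We have

$$\|y\|^2+\|\Delta\gamma\|^2\le C\omega^{\max}(\mathcal E+\mathcal B)\xi,\qquad\|\Delta\gamma\|\le C\omega^{\max}\xi,$$

and, by (7),

$$(\|\hat x\|+\|\Delta\hat x\|)^{p-2}\|\Delta\hat x\|\le C\|\Delta\gamma\|.\tag{15}$$

Thus $\|\Delta\hat x\|\le C(\omega^{\max}\xi)^{1/(p-1)}$, and $\|P'-\tilde P\|_{16}=o(1)\sigma^2$.

From $D\ge-\mathcal L(\hat x')$ we get $D'-D\le-\Delta\gamma^TB\hat x'$. Since $J+D=\mathcal L(x)+2D$, it follows that

$$J'+D'-\tilde J-D\le\Delta\gamma^TB(x'-2\hat x')\le\frac{\|B(x'-\hat x)\|_\Omega^2-\mathcal B}{d_\gamma}+C\|\Delta\gamma\|\|\Delta\hat x\|.\tag{16}$$

Here $\|B(x'-\hat x)\|^2_\Omega\le C\omega^{\max}\mathcal E\xi$. There are two cases.

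* If $\|\hat x\|\ge1/4$, then (15) gives $\|\Delta\hat x\|\le C\|\Delta\gamma\|$. All error terms then have $L^{16}$-norm $o(1)(\mathcal E+\mathcal B)$. Moreover $D-\mathcal B/d_\gamma\ge0$ for small $\omega_*$.
* If $\|\hat x\|<1/4$, then $\eta+\sigma\ge1/2$ and $\mathcal E\ge1/8$. We drop $-\mathcal B$ from (16). Both $\mathcal B$ and the error terms are $o(1)$.

In both cases, (14), (16) and Minkowski's inequality give $\|V'\|_{16}\le V-c(\mathcal E+\mathcal B)$ for small $\omega_*$.

If $\eta+\sigma\ge1/4$, then $\mathcal E\ge cV$. Otherwise $\|x\|,\|\hat x\|\ge3/8$, so $\ell\ge c$ and $\mathcal B\ge c\,\omega^{\min}$. Since $\omega^{\min}\le\ell$, either case yields $\mathcal E+\mathcal B\ge c(\omega^{\min}/\ell)V$, as required.

Finally suppose $\omega^{\max}>\omega_*$. Rescale to $\omega^{\max}=1$, so that $r\le C$. Then $\|x'\|+\|\gamma'\|\le C\xi$ and $\sigma'\le C\rho$, whence $\|J'+D'+MP'\|_{16}\le C$. Lemma 4 gives

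$$\|V'\|_{16}\le(1-c)V+C\le\max\{(1-c/2)V,\,C'\}.\qquad∎$$

**Lemma 6.** *Let $\alpha\in(0,1)$. There is $C_\alpha$ such that, under (4), in every state both of the following hold with probability at least $1-\alpha$.*

*(a) Every $\omega^i\le\ell d_\omega^{-3/4}/C_\alpha$ is increased.*

*(b) If $\Xi\le1/\alpha$, every $\omega^i\ge C_\alpha\ell d_\omega^{-1/8}$ is decreased.*

*Proof.* By Lemma 1(c) and (8), there is $\nu=\nu(\alpha)>0$ such that, with probability at least $1-\alpha$, for all $i$,

$$\nu\le|\psi(Z)|\le1/\nu,\qquad\nu\sigma\le|g_i(x')-g_i(x)|\le\sigma/\nu,\qquad|g_i(x')|\ge\nu\sigma .$$

We work on this event.

(a) If $\omega^i$ is decreased, both tests fail. Failure of the second gives $|g_i(x')|\le2k_2\sigma/\nu$. Failure of the first gives $\omega^ig_i(x')^2\ge k_1\nu\ell\sigma^2/n$. Hence

$$\omega^i\ge\frac{\nu^3k_1\ell}{4nk_2^2}\ge\frac{\nu^3}{4n}\,\ell d_\omega^{-3/4}.$$

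(b) Here $\omega^i|g_i(x)|\le C\ell\sigma/\alpha$ and $N\le C\ell\sigma^2/\alpha$. For large $C_\alpha$, (4) then gives $|g_i(x)|\le k_2\nu\sigma$ and $k_1N/(n\nu)\le\omega^i\nu^2\sigma^2$. So both tests fail. ∎

### A.5 Proof of Theorem 3

Let $\alpha>0$ be small, and let $d_\omega$ be large depending on $\alpha$. Constants without a subscript do not depend on $\alpha$. Put $H=V^{(p-2)/p}$, so that $H\ge cr^{p-2}\ge c\kappa$. Lemma 5 and Jensen's inequality give

$$E(H')^{16}\le(1-c\,\omega^{\min}/\ell)H^{16}+C(\omega^{\max})^{16}.$$

Define

$$\Lambda=\big((\omega^{\max})^{16}+\alpha\varepsilon H^{16}\big)^{1/16},\qquad u=(\omega^{\max}/\Lambda)^{16}\in(0,1).$$

Let $\rho_+$ and $\rho_-$ be the factors by which the iteration multiplies $\omega^{\max}$ and $\omega^{\min}$. Both lie in $[e^{-\varepsilon},e^{\varepsilon/4}]$. Then

$$E(\Lambda'/\Lambda)^{16}\le1+u\big(E\rho_+^{16}-1+C\alpha\varepsilon\big)-c(1-u)\,\omega^{\min}/\ell .\tag{17}$$

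In particular, $\|\Lambda'/\Lambda\|_{16}\le e^{C\varepsilon}$ in every state.

Suppose $\Xi\le1/\alpha$. If $\omega^{\max}\ge2C_\alpha\ell d_\omega^{-1/8}$, apply Lemma 6(b) to all $\omega^i\ge\omega^{\max}/2$. It gives $\rho_+=e^{-\varepsilon}$ with probability at least $1-\alpha$, so $E\rho_+^{16}\le1-16\varepsilon+C\alpha\varepsilon$. Otherwise $\ell\le2\kappa\le CH$, and

$$u\le\frac{(CC_\alpha)^{16}d_\omega^{-2}}{\alpha\varepsilon}\le\alpha .$$

In both cases, (17) gives

$$\|\Lambda'/\Lambda\|_{16}\le1-u\varepsilon-c(1-u)\,\omega^{\min}/\ell+C\alpha\varepsilon.\tag{18}$$

We split the states with $\Xi\le1/\alpha$ into two types.

**Type I:** $\omega^{\min}\ge\ell d_\omega^{-3/4}/(2C_\alpha)$. Then $c\,\omega^{\min}/\ell\ge\varepsilon$, and (18) gives

$$\|\Lambda'/\Lambda\|_{16}\le e^{-\varepsilon+C\alpha\varepsilon},\qquad\|1/\rho_-\|_{16}\le e^{\varepsilon}.$$

**Type II:** the others. By Lemma 6(a), applied to all $\omega^i\le2\omega^{\min}$, we have $\rho_-=e^{\varepsilon/4}$ with probability at least $1-\alpha$. Hence

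$$\|\Lambda'/\Lambda\|_{16}\le e^{C\alpha\varepsilon},\qquad\|1/\rho_-\|_{16}\le e^{-\varepsilon/4+C\alpha\varepsilon}.$$

To handle the states with $\Xi>1/\alpha$, put $\Theta=(1+\alpha\Xi)^{L\varepsilon}$ for a constant $L$. When $L\varepsilon\le1$, Lemma 4 and Jensen's inequality give

$$\|\Theta'/\Theta\|_{16}\le\exp\Big(L\varepsilon\,\frac{\alpha(C-c\,\Xi)}{1+\alpha\Xi}\Big).$$

This is always at most $e^{CL\alpha\varepsilon}$. For small $\alpha$, it is at most $e^{-cL\varepsilon/4}$ when $\Xi>1/\alpha$.

The final potential is

$$\Psi=\frac{\Lambda^5\,\Theta}{(\omega^{\min})^4}.$$

Hölder's inequality with ten factors gives

$$E\Psi'/\Psi\le\|\Lambda'/\Lambda\|_{16}^5\;\|1/\rho_-\|_{16}^4\;\|\Theta'/\Theta\|_{16}.$$

For $\Xi>1/\alpha$, this is at most $e^{C\varepsilon-cL\varepsilon/4}$. Fix $L$, independently of $\alpha$, so that this bound is at most $e^{-\varepsilon}$. For Types I and II, the product is at most $e^{-\varepsilon+C\alpha\varepsilon}$. Choose $\alpha$ with $C\alpha\le\min(\delta,1/8)$. Then, in every state,

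$$E\Psi'\le e^{-(1-\min(\delta,1/8))\varepsilon}\,\Psi.\tag{19}$$

So $e^{(1-\delta)\varepsilon t}\Psi_t$ is a nonnegative supermartingale. It is therefore bounded in expectation and a.s. bounded. Finally,

$$\Psi\ge\Lambda\ge\max\big\{\omega^{\max},\ c(\alpha\varepsilon)^{1/16}r^{p-2}\big\},$$

and $r\asymp\|x\|+\sigma+\|\gamma\|^{1/(p-1)}$ by (11). ∎

### A.6 Proof of Theorem 4

Constants may now depend on all parameters. A point of $\mathsf X$ is a state modulo the rescalings (2). Let $\mathsf P$ be the transition kernel. We use three facts from [17].

* Suppose that $\mathsf P^2(\cdot,O)$ is continuous for every Borel set $O$, and that some point has all its neighborhoods reachable from every state. Then the chain is an irreducible T-chain, and compact sets are petite (Proposition 6.2.1, Theorem 6.2.5).
* An irreducible chain is positive Harris-recurrent if $\mathsf P\mathcal V\le\mathcal V-1+C1_O$ for a petite set $O$ and a finite function $\mathcal V\ge0$ bounded on $O$ (Theorem 11.3.4).
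* Such a chain obeys the law of large numbers for bounded functions, from every initial state (Theorem 17.0.1).

**Step 1: continuity.** From any state, ties in the ranking and equalities in the tests have probability zero. For the first test, this holds because $h\pm n\omega^ig_i^2/k_1$ is strictly convex on lines parallel to $\ker B$, and so has null level sets. The update is thus a.s. continuous in the state, and $\mathsf P$ preserves bounded continuous functions.

Represent the initial state with $\omega^1=1$. The map from unsorted samples to $(Z,S)$ is a submersion wherever $U^1\ne U^2$, because $\mu\ge2$. By (8), the law of $(Z_1,S_1,Z_2,S_2)$ over two iterations is therefore dominated by an integrable density that does not depend on the state.

Fix $S_1$ and the outcomes of all tests. Then $(X_2,\gamma_2,\ln\sigma_2)$ is an affine function of $(Z_1,Z_2,S_2)$, with coefficients continuous in the state. It is surjective, because

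$$\gamma_2=\gamma_0+(\Omega_0BX_1+\Omega_1BX_2)/d_\gamma .$$

The image of an integrable density under an affine surjection depends continuously on the coefficients, in total variation. Integrating over $S_1$ and summing over the outcomes gives $\mathsf P^2\le\mathsf Q$, where $\mathsf Q$ is a finite kernel that is continuous in total variation.

Given a state $\mathsf s$ and a Borel set $O$, approximate $1_O$ in $L^1(\mathsf Q(\mathsf s,\cdot))$ by bounded continuous functions. The approximation error stays small near $\mathsf s$, so $\mathsf P^2(\cdot,O)$ is continuous at $\mathsf s$.

**Step 2: a reachable point.** We follow deterministic paths, as in [8, 17]. Call a move *possible* if its end point is in the support of the one-step kernel. By Step 1, every neighborhood of the end point of a sequence of possible moves is reached with positive probability.

All samples lie near any given $z$ with positive probability. So the move with $Z=z$ and $S=\|z\|^2$ is possible, for some outcome of the tests. Two outcomes can be prescribed.

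* If $Bx'=0$, all penalty factors can be increased. Indeed, an arbitrarily small change of $x'$ within $\ker B$ gives $h(x')\ne h(x)$, and then every first test holds strictly.
* If $x\in\ker B\setminus\{0\}$, the move $z=0$ can decrease a chosen $\omega^i$ and increase the others. Take $v$ such that $Bv$ is the $i$th unit vector. Since $x^TG=x^T\nabla q(x)>0$, the implicit function theorem gives points $x'=(1+o(1))x+tv$ with $h(x')-h(x)=t^3$ as $t\downarrow0$. For small $t$, both tests fail strictly for $i$, and the first test holds strictly for every other index.

From any state, first choose $x'$ so that $\gamma'=0$. Then move to a nonzero point of $\ker B$. All later moves stay in $\ker B$, so $\gamma$ remains 0.

Moves of the second kind bring the ratios $\omega^i/\omega^1$ to any prescribed point of their lattice. After that we use moves of the first kind, which preserve the ratios. Go to $x=0$, and repeat $z=0$ until $W^1\ge1$.

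Finally make a step $z\in\ker B$ and return to 0. This multiplies $W^1$ by a continuous function of $z$, which exceeds 1 at $z=0$ and tends to 0 as $\|z\|\to\infty$. Some $z$ therefore gives $W^1=1$. Thus $(0,0,\omega_0/\omega_0^1)$ is reachable from all of $\mathsf X$. The chain is irreducible, and compact sets are petite.

**Step 3: drift.** The set $\{x\ne0\}$ is absorbing and is entered a.s. at time 1, so we may restrict the chain to it. Put $A=\Lambda\Theta/\omega^{\min}\ge1$.

By Hölder's inequality and the bounds in A.5, $\|A'/A\|_5\le e^{-\varepsilon/8}$ when $\Xi>1/\alpha$ and in states of Type II. In states of Type I, both $A$ and $\|A'\|_5$ are bounded. To see this, rescale to $\ell=1$. Then $x,\sigma,G,y$ are bounded, hence so are $\gamma$, $V$ and $\Lambda$, while $\omega^{\min}\ge c$. Therefore

$$E(A')^5\le(1-c)A^5+C .$$

Apply Lemma 2 with $\varrho=\varepsilon/(4(p-2))$ and a small $s\le p-2$, and put

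$$\Upsilon=\big(\Psi^{1/(p-2)}/|x|\big)^{s/2}.$$

If $\|x\|^{p-2}\le\nu\omega^{\max}$, the Cauchy–Schwarz inequality, Jensen's inequality and (19) give $E\Upsilon'\le(1-c)\Upsilon$. Otherwise $E\Upsilon'\le C\Upsilon\le CA^5$, because $\Psi/\omega^{\max}\le A^5$.

With Lemma 4, for a small $\theta'>0$ the function $\mathcal V=A^5+\theta'\Upsilon+\Xi$ satisfies

$$\mathsf P\mathcal V\le(1-c)\mathcal V+C.\tag{20}$$

It is invariant under (2), so it is a function of $\Phi_t$. We claim that

$$\|Y\|^{\pm1},\quad(W^i)^{\pm1},\quad\|\Gamma\|\quad\le\ C\mathcal V^C.\tag{21}$$

Rescale to $\omega^{\min}=1$. Since $\Lambda\le A$, the quantities $\|x\|,\sigma,\|\gamma\|,\omega^{\max}$ and $\ell$ are at most $C\mathcal V^C$. Since $\Psi\ge1$, the bound on $\Upsilon$ shows the same for $1/\|x\|$.

To bound $1/\sigma$, use $\Pi G=\Pi\nabla q(x)$ and $\|x-\Pi x\|\le C\|y\|$. They give

$$c\|x\|^p\le x^T\nabla q(x)\le\|x\|\|G\|+C\|y\|\|x\|^{p-1}.$$

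Hence $\ell\sigma\Xi\ge c\min(\|x\|,\|x\|^{p-1})$, so $1/\sigma\le C\mathcal V^C$. This proves (21).

By (21), the sublevel sets of $\mathcal V$ are relatively compact, hence petite. Together with (20), this proves positive Harris recurrence.

**Step 4: rates.** The increments $(S-\tau)/d_\sigma$ of $\ln\sigma_t$ have bounded conditional variance, and their conditional mean is a bounded function of $\Phi_t$. The laws of large numbers for the chain and for martingales give $\frac1t\ln\sigma_t\to-{\rm CR}$ a.s., for a constant CR.

By (20), $E[\mathcal V(\Phi_t)\mid\Phi_1]$ is bounded in $t$. The Borel–Cantelli lemma gives $\ln\mathcal V(\Phi_t)=o(t)$ a.s. Then (21) yields the limits for $X_t$ and $\omega_t^i$, and the upper bound for $\gamma_t$.

For the lower bound, Line 4 and (8) give

$$\Pr\big(|\gamma^1_{t+1}|\le\omega^1_t\sigma_t/t^2\big)\le C/t^2 .$$

Hence $\|\gamma_{t+1}\|\ge\omega_t^1\sigma_t/t^2$ for all large $t$, a.s. This gives the limit $-(p-1){\rm CR}$.

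The upper bound in (5) follows from Theorem 2, and the lower bound from Theorem 3. ∎
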